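# The Price of Consistency in Private and Continual Release

Claude

*Autonomous unpublished manuscript*

*How much accuracy does a private mechanism lose if it must publish a valid stream and can never take an item back?* Suppose that $T$ items arrive in $K$ equal batches. After each batch, the mechanism extends a synthetic stream, which should agree with the input on $d$ bounded linear queries. We show that under $(\epsilon,\delta)$-differential privacy, the optimal expected error for worst-case queries is $\sqrt{d\min\{K,d\}}/\epsilon$, up to factors poly-log in $Td/(\epsilon\delta)$. This holds for large $d$ whenever $\epsilon\le1$, $0<\delta\le\epsilon/d^3$ and $T\ge d\min\{K,d\}/\epsilon$. Consistency thus raises the error of releasing at every step from about $\sqrt d/\epsilon$ to about $d/\epsilon$. The lower bound uses a universe of up to $2^{O(d)}$ items. The upper bound does not depend on the size of the universe.

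Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]

General Terms: Privacy, Algorithms, Theory

Additional Key Words and Phrases: Differential privacy, consistency, synthetic stream, lower bound

## 1. INTRODUCTION

Many consumers of data expect a feed of records. A dashboard reads a log of purchases, and a planning model reads a log of trips. A data holder can protect its users by publishing a synthetic feed instead. Each synthetic record must then be a legal record, and once published it cannot be withdrawn.

Chan, Shi and Song [2011, Section 5] call this requirement *consistency*. For a stream of bits, they show that any counter can be rounded online to a consistent one, with essentially no loss in its uniform error bound. Their Binary Mechanism therefore keeps its poly-log error.

This paper studies *whether consistency remains cheap when one stream must match many statistics.* A counter that has run ahead can pause until the input catches up. With many statistics, each item moves all of them at once, and there may be no legal item that repairs an old mistake.

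### 1.1. Contributions

We consider $d$ queries with values in $[-1,1]$ over a finite universe, and a stream of $T$ items, fixed in advance, that arrives in $K$ batches. The case $K=1$ is static synthetic data, and $K=T$ is the setting of Chan *et al.* Throughout, $0<\epsilon\le1$ and $0<\delta<1$. A tilde hides factors poly-log in $Td/(\epsilon\delta)$.

*A lower bound for consistent mechanisms.* For large $d$, $\delta\le\epsilon/d^3$ and $T\ge d\min\{K,d\}/\epsilon$, we give queries on which every private consistent mechanism has expected error
$$\Omega\left(\frac{\sqrt{d\min\{K,d\}}}{\epsilon\log^{1.5}d}\right)$$
(Section 4). The bound allows fractional items and unlimited computation. For $K\le d$, it is matched up to logarithms by adding independent noise to each batch (Section 3). Hence, for the first $d$ releases, consistency removes the advantage of the binary tree.

*A matching mechanism for long streams.* After $d$ releases, the polynomial growth stops. Our Reserve Mechanism publishes one item per step and has error $\tilde O(d/\epsilon)$ for all queries, whatever the size of the universe (Section 5). In this bound, $d$ can be replaced by the rank of the queries.

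Table I. Worst-case error under the assumptions of the lower bound.

| Output | Error |
|---|---|
| Numerical answers, online | $\tilde O(\sqrt d/\epsilon)$ |
| Valid stream, offline | $\tilde O(\sqrt d/\epsilon)$ |
| Valid stream, online, $K\le d$ | $\tilde\Theta(\sqrt{dK}/\epsilon)$ |
| Valid stream, online, $K\ge d$ | $\tilde\Theta(d/\epsilon)$ |

The first row is the Binary Mechanism with Gaussian noise. The second follows by choosing the stream closest to its answers, which at most doubles the error.

### 1.2. Related Work

*Most closely related work.* Continual counting is due to Dwork *et al.* [2010] and Chan *et al.* [2011]. Our mechanism uses the p-sum framework of the latter. Fingerprinting codes give a lower bound of $\tilde\Omega(\sqrt d)$ for static release at constant $\epsilon$ [Bun et al. 2014]. For $\delta=0$, static release already needs error $\Omega(d/\epsilon)$ [Hardt and Talwar 2010]. Our bound says that on long streams, consistency cancels the polynomial benefit of allowing $\delta>0$. We know of no published lower bound for our problem that exceeds $\sqrt d/\epsilon$ by a polynomial factor. Nor do we know of a published consistent mechanism for arbitrary queries whose error is poly-log in $T$ and independent of the universe.

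*Synthetic data.* Abowd *et al.* [2021] study the cost of nonnegative weights in a single release. He *et al.* [2024] and Kumar *et al.* [2024] continually release synthetic data sets for points in Euclidean space. Bun *et al.* [2024] and Babashah *et al.* [2026] irrevocably extend the rows of a synthetic panel, in which each user contributes at every step.

*Other separations.* Jain *et al.* [2023] separate continual from static release for nonlinear statistics. Cohen *et al.* [2026] prove a polynomial price for retroactivity, a different requirement that concerns deletions.

*Techniques.* Our lower bound is inspired by pursuit with an imprecisely located target, where the pursuer's errors accumulate [Rote 2003]. It uses the random energy model [Derrida 1981] as an information-theoretic substitute for the signatures of Dwork *et al.* [2009]. Gaussian noise with a secret, stable covariance appears in private mean estimation [Brown et al. 2021; 2023]. Keeping a private output inside the convex hull of the input was studied by Beimel *et al.* [2019] and Kaplan *et al.* [2020]. We also use the determinant potential of online coresets [Cohen et al. 2016; Woodruff and Yasuda 2022]. Our stability proof adapts the non-expansiveness of gradient steps [Hardt et al. 2016] to the geometry of positive definite matrices [Wiesel 2012].

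## 2. PRELIMINARIES

### 2.1. Consistent Mechanisms

A *workload* is a finite universe $\mathcal U$ with a map $q:\mathcal U\to[-1,1]^d$, whose coordinates are the queries. For a stream $\sigma\in\mathcal U^T$, let $c_\sigma(t):=\sum_{i\le t}q(\sigma(i))$. The number $K$ divides $T$, and batch $r$ ends at time $t_r:=rT/K$. Norms without a subscript are Euclidean.

*Definition 2.1 (Consistent Mechanism).* A consistent mechanism outputs a stream $\hat\sigma\in\mathcal U^T$. For each $r$, the first $t_r$ items of $\hat\sigma$ depend only on the first $t_r$ items of $\sigma$ and on the mechanism's coins. Its *error* is
$$\max_\sigma\ \mathbb E\max_r\|c_{\hat\sigma}(t_r)-c_\sigma(t_r)\|_\infty .$$

The lower bound applies to more mechanisms and to a smaller measure of error.

*Definition 2.2 (Weakly Consistent Mechanism).* After each batch, a weakly consistent mechanism adds arbitrary nonnegative weights to items. Its estimate is the weighted sum of the vectors $q(u)$ so far. Its *pointwise error* is the largest expected absolute error, over streams, releases and single queries.

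### 2.2. Differential Privacy

*Definition 2.3 (Differential Privacy).* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(\sigma)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(\sigma')\in\mathcal S]+\delta$ for every event $\mathcal S$ and all streams $\sigma,\sigma'$ that differ in one position.

Integrating over level sets shows that, for any function $f$ of the output with values in $[0,M]$,
$$\mathbb Ef(\mathcal M(\sigma))\ge e^{-\epsilon}\,\mathbb Ef(\mathcal M(\sigma'))-M\delta. \tag{1}$$

### 2.3. Tools

We use the following standard bound.

FACT 1. *If $\Delta$ is a uniformly random unit vector in $\mathbb R^m$, then $\mathbb Ee^{\langle z,\Delta\rangle}\le e^{\|z\|^2/(2m)}$ for all $z$.*

Our noise will depend on the data, so we need to compare Gaussians with different covariances. A dot denotes a derivative in $\theta$.

LEMMA 2.4 (PATHS OF GAUSSIANS). *Let $\mathcal P_\theta=N(m_\theta,C_\theta)$, for $\theta\in[0,1]$, be a smooth family of nondegenerate Gaussians satisfying*
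$$\|C^{-1/2}\dot m\|^2+\|C^{-1/2}\dot CC^{-1/2}\|_F^2\le\eta^2 .$$
*For every event $\mathcal S$ and $0<\delta<1$, the function $\ln(\mathcal P_\theta(\mathcal S)+\delta)$ is $2\eta\ln(e/\delta)$-Lipschitz in $\theta$.*

PROOF. Let $a_i$ be the eigenvalues of $C^{-1/2}\dot CC^{-1/2}$, and let $b_i$ be the coordinates of $C^{-1/2}\dot m$ in its eigenbasis. The derivative of the log density is $X=\sum_i(b_iG_i+\frac{a_i}2(G_i^2-1))$, with $G_i$ independent standard Gaussians. For $h=\pm1/(2\eta)$ we have $|ha_i|\le1/2$, so
$$\ln\mathbb Ee^{hX}=\sum_i\left(\frac{h^2b_i^2}{2(1-ha_i)}-\frac{\ln(1-ha_i)+ha_i}2\right)\le h^2\eta^2\le1 .$$
Let $f=\mathcal P_\theta(\mathcal S)$, which we may assume positive. Jensen's inequality gives $h\,\mathbb E[X\mid\mathcal S]\le\ln(e/f)$. Since $\dot f=f\,\mathbb E[X\mid\mathcal S]$, we get $|\dot f|\le2\eta f\ln(e/f)$. This is at most $2\eta(f+\delta)\ln(e/\delta)$, as one sees by considering $f\ge\delta$ and $f<\delta$ separately. □

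## 3. A SIMPLE CONSISTENT MECHANISM

We begin with independent noise and greedy rounding. Add $Z_r\sim N(0,\nu_0^2I)$ to the sum of batch $r$, and let $O_r$ be the total of the first $r$ noisy sums. For a suitable $\nu_0=O(\sqrt{d\log(2/\delta)}/\epsilon)$, this is the Gaussian mechanism, and it is $(\epsilon,\delta)$-differentially private [Dwork and Roth 2014].

Let $\Phi(z):=\sum_l\cosh(\eta z_l)$, where $\eta:=\sqrt{2\ln(2dK)/K}/\nu_0$. At release $r$, append the $T/K$ items that minimize $\Phi(R_r)$, where $R_r:=O_r-c_{\hat\sigma}(t_r)$.

THEOREM 3.1. *The Simple Mechanism is consistent and $(\epsilon,\delta)$-differentially private. Its error is $O(\sqrt{dK\log(2/\delta)\log(2dK)}/\epsilon)$.*

PROOF. The output is a function of the noisy sums, so it is private. The true batch is one of the candidates, so $\Phi(R_r)\le\Phi(R_{r-1}+Z_r)$. As $Z_r$ is independent of $R_{r-1}$, induction gives $\mathbb E\Phi(R_r)\le de^{r\eta^2\nu_0^2/2}$. By Jensen's inequality,
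$$\mathbb E\max_r\|R_r\|_\infty\le\frac1\eta\ln\Big(2\sum_r\mathbb E\Phi(R_r)\Big)\le\nu_0\sqrt{2K\ln(2dK)} .$$
The same calculation bounds $O_r-c_\sigma(t_r)=Z_1+\dots+Z_r$. □

## 4. LOWER BOUND

We now show that the factor $\sqrt K$ cannot be avoided until $K$ approaches $d$.

THEOREM 4.1 (LOWER BOUND). *Let $d$ be sufficiently large, $\delta\le\epsilon/d^3$ and $T\ge d\min\{K,d\}/\epsilon$. Put $k:=\min\{K,\lfloor d/\ln d\rfloor\}$. There is a workload of $d$ queries on $d^{O(k)}$ items for which every $(\epsilon,\delta)$-differentially private weakly consistent mechanism has pointwise error $\Omega(\sqrt{dk}/(\epsilon\log d))$.*

### 4.1. Intuition

A secret direction $w$ takes one random step per batch. The input items are almost the furthest items of the universe in direction $w$. Once the output falls behind in this direction, it can hardly catch up.

Each batch reveals too little about the latest step for anyone to find *other* items that are equally far out. Privacy prevents the mechanism from copying the items that it has seen. It therefore loses ground in every batch. Because $w$ is a martingale, these losses add up in its final direction.

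### 4.2. The Hard Workload

We first treat $k$ batches of $n$ items each, with $\epsilon=1$. Let
$$A:=10^4,\qquad L:=\ln d,\qquad m:=d-1,\qquad n:=\lfloor d/(A^2L)\rfloor,\qquad N:=d^{Ak/2},$$
$$\tau:=\sqrt{2\ln N}=\sqrt{AkL},\qquad\omega:=L/\tau,\qquad\gamma:=\tau/(6\sqrt k),\qquad b:=A\sqrt L .$$
Note that $\tau\le\sqrt{Ad}$, $\tau/k=A\omega$ and $\sqrt{L/k}=\sqrt A\,\omega$. Asymptotic notation refers to $d\to\infty$, uniformly in $k$. An event is *likely* if its probability is $1-O(d^{-7})$.

*The workload.* The universe is $[n]\times[N]$, and we call $\{i\}\times[N]$ *block* $i$. Draw independent vectors $v_u\sim N(0,I_m)$, one for each item, and let $V$ denote their collection.

If $\|v_u\|_\infty>b$, put $\tilde v_u:=0$. Otherwise, obtain $\tilde v_u$ by rounding each coordinate toward zero to a multiple of $b2^{-J}$, where $J:=\lceil2\log_2d\rceil$. In the second case $\|\tilde v_u-v_u\|\le bd^{-3/2}\le\omega$. Set $q(u):=(1,\tilde v_u/b)$.

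*The stream.* Independently of $V$, draw $w_0$ uniformly from the sphere of radius $\sqrt k$ in $\mathbb R^m$. Let $w_r:=w_{r-1}+\Delta_r$, where $\Delta_r$ is a uniformly random unit vector orthogonal to $w_{r-1}$. Then $(w_r)$ is a martingale, and $\|w_r\|=R_r:=\sqrt{k+r}$.

The $i$th item $u_{r,i}$ of batch $r$ is the item $u$ of block $i$ that maximizes $\langle w_r,v_u\rangle$. We define the *deficit* of an item in batch $r$ as
$$\phi_r(u):=(\tau+9\omega)R_r-\langle w_r,\tilde v_u\rangle .$$
Since $kL\le d$, we always have $|\phi_r(u)|=O(d)$.

LEMMA 4.2 (BLOCK MAXIMA). *Let $z$ be a unit vector independent of the vectors of a block, and let $M$ be the maximum of $\langle z,v_u\rangle$ over that block. Then $\Pr[|M-\tau|>8\omega]\le2d^{-8}$.*

PROOF. The upper tail is at most $Ne^{-(\tau+8\omega)^2/2}\le d^{-8}$. For the lower tail, let $x=\tau-8\omega\ge1$. A standard Gaussian exceeds $x$ with probability at least $e^{-x^2/2}/(6\tau)$. Moreover, $Ne^{-x^2/2}=e^{8L-32\omega^2}\ge d^7$. Hence $\Pr[M\le x]\le\exp(-d^7/(6\tau))$. □

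We also use the following observation. Given the walk, the selection of $u_{r,i}$ depends only on components along $w_r$. Therefore
$$v_{u_{r,i}}=M\,w_r/R_r+G, \tag{2}$$
where $M$ is the block maximum and $G$ is a standard Gaussian on $w_r^\perp$.

LEMMA 4.3 (INPUT ITEMS HAVE SMALL DEFICIT). *For each $r$, it is likely that $\phi_r\ge0$ on the whole universe and that $\phi_r(u_{r,i})\le\gamma/50$ for all $i$.*

PROOF. It is likely that all $n$ block maxima in direction $w_r/R_r$ lie within $8\omega$ of $\tau$. This gives $\phi_r\ge0$.

The vector $w_r/R_r$ is uniform on the sphere. By Fact 1, it is likely that its coordinates are at most $5\sqrt{L/m}$ in absolute value. It is also likely that $\|G\|_\infty\le5\sqrt L$ in (2) for every $i$. Then $\|v_{u_{r,i}}\|_\infty\le10\tau\sqrt{L/m}+5\sqrt L\le b$, so these vectors are rounded rather than replaced by zero. It follows that $\phi_r(u_{r,i})\le18\omega\sqrt{2k}\le\gamma/50$. □

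### 4.3. One Block Cannot Be Predicted from the Others

Let $\mathcal G_{r,j}$ be the information consisting of $V$, the vectors $w_0,\dots,w_{r-1}$, and the items $u_{r,i}$ with $i\ne j$.

LEMMA 4.4. *For each $r$ and $j$, it is likely that $\mathbb E[\phi_r(u)\mid\mathcal G_{r,j}]\ge\gamma$ for every item $u$ of block $j$.*

PROOF. We first show that each input item comes from a short list known before the batch. Let $\mathcal L_i$ be the set of items $u$ in block $i$ with
$$\langle w_{r-1}/R_{r-1},v_u\rangle\ge\tau-2A\omega .$$
The Chernoff bound with parameter $\tau$ gives $\mathbb E|\mathcal L_i|\le Ne^{\tau^2/2-\tau(\tau-2A\omega)}=d^{2A}$. So it is likely that every list has at most $d^{2A+8}$ items.

The angle between $w_{r-1}$ and $w_r$ has cosine at least $1-1/k$ and sine at most $1/\sqrt k$. By (2) and Lemma 4.2, it is likely that for every $i$,
$$\langle w_{r-1}/R_{r-1},v_{u_{r,i}}\rangle\ge(\tau-8\omega)(1-1/k)-4\sqrt{L/k}\ge\tau-(8+A+4\sqrt A)\omega .$$
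In that case $u_{r,i}\in\mathcal L_i$ for every $i$.

Next, condition on $V,w_0,\dots,w_{r-1}$, which determine the lists. Let $\pi$ be the conditional probability of the observed tuple $(u_{r,i})_{i\ne j}$. When the lists have the stated size, the tuples drawn from them that have probability below $d^{-(2A+15)n}$ have total probability at most $d^{-7n}$. Hence it is likely that $\ln(1/\pi)\le3AnL\le3d/A$.

Let $\bar\Delta:=\mathbb E[\Delta_r\mid\mathcal G_{r,j}]$. This is the mean of a uniform unit vector in $m-1$ dimensions, conditioned on an event of probability $\pi$. Jensen's inequality and Fact 1 give
$$\langle z,\bar\Delta\rangle\le\frac{\|z\|^2}{2(m-1)}+\ln\frac1\pi\qquad\text{for all }z\perp w_{r-1}.$$
Taking $z=(m-1)\bar\Delta$, we find that $\|\bar\Delta\|^2\le2\ln(1/\pi)/(m-1)$, which is likely at most $1/2$. In that case $\bar w:=w_{r-1}+\bar\Delta$ satisfies $\|\bar w\|^2\le R_r^2-1/2$, and thus
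$$R_r-\|\bar w\|\ge\frac1{4R_r}\ge\frac1{6\sqrt k}.$$

Finally, the vectors of block $j$ are independent of the walk and the other blocks. Removing them from $\mathcal G_{r,j}$ therefore does not change $\bar w$, and they are independent of $\bar w$. By Lemma 4.2, it is likely that $\langle\bar w,\tilde v_u\rangle\le(\tau+9\omega)\|\bar w\|$ throughout block $j$. Then
$$\mathbb E[\phi_r(u)\mid\mathcal G_{r,j}]\ge(\tau+9\omega)(R_r-\|\bar w\|)\ge\gamma. \qquad\square$$

### 4.4. The Deficits Accumulate

LEMMA 4.5. *For some outcome of the workload, every $(1,3d^{-3})$-differentially private weakly consistent mechanism for $k$ batches of $n$ items has pointwise error $\Omega(\sqrt{dk}/L)$.*

PROOF. Only finitely many workloads can occur. Suppose that each has such a mechanism with pointwise error at most $\alpha/4$, and fix one for each.

Make the mechanism stop adding weight when its total weight reaches $2nk$. Whenever this changes an estimate, the original error on the constant query is at least $nk$, and the new error on any query is at most $3nk$. The new pointwise error is therefore at most $\alpha$. We may assume $\alpha\le nk/2$, since $nk=\Omega(\sqrt{dk}/L)$.

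*The output has a large deficit.* Let $y_r(u)$ be the weight added to $u$ at release $r$ on our stream, averaged over the mechanism's coins only. It is a function of $V,w_0,\dots,w_r$.

Fix $r$ and $j$. Define $y'_r$ in the same way for the stream in which $u_{r,j}$ is replaced by the item $(1,1)$. As the mechanism is online, $y'_r$ is determined by $\mathcal G_{r,j}$. Write $\langle f,y\rangle_j$ for the sum of $f(u)y(u)$ over block $j$, and let $\phi_r^+:=\max\{\phi_r,0\}$. Then
$$
\begin{aligned}
\mathbb E\langle\phi_r,y_r\rangle_j
&\ge\mathbb E\langle\phi_r^+,y_r\rangle_j-o(1)&&\text{by Lemma 4.3}\\
&\ge e^{-1}\,\mathbb E\langle\phi_r,y'_r\rangle_j-o(1)&&\text{by (1) and }\phi_r^+\ge\phi_r\\
&\ge e^{-1}\gamma\,\mathbb E\langle1,y'_r\rangle_j-o(1)&&\text{by Lemma 4.4}\\
&\ge e^{-2}\gamma\,\mathbb E\langle1,y_r\rangle_j-o(1)&&\text{by (1).}
\end{aligned}
$$
Here (1) is applied with $V$ and the walk fixed. Each additive loss is $O(nk\cdot d\cdot d^{-3})=o(1)$, because $nk\le d^2/L^2$.

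Let $\Psi$ be the expected total deficit of the output minus that of the input:
$$\Psi:=\sum_{r,j}\mathbb E\big[\langle\phi_r,y_r\rangle_j-\phi_r(u_{r,j})\big].$$
By the constant query, the expected total weight is at least $nk-\alpha\ge nk/2$. Together with Lemma 4.3, this gives
$$\Psi\ge\Big(\frac{e^{-2}}2-\frac1{50}-o(1)\Big)\gamma nk\ge\frac{\gamma nk}{25}. \tag{3}$$

*Accuracy bounds the deficit.* Let $(e_r,g_r/b)\in\mathbb R\times\mathbb R^m$ be the estimate minus the truth at release $r$, again averaged over the coins. Then $|e_r|\le\alpha$ and $\|g_r\|\le b\sqrt d\,\alpha$. By the definition of $\phi_r$,
$$\Psi=(\tau+9\omega)\sum_rR_r\,\mathbb E[e_r-e_{r-1}]-\sum_r\mathbb E\langle w_r,g_r-g_{r-1}\rangle .$$
Summation by parts bounds the first sum by $2R_k\alpha$. In the second sum, $g_r-g_{r-1}$ is determined by $V,w_0,\dots,w_r$. The martingale property lets us replace $w_r$ by $w_k$, so this sum equals $\mathbb E\langle w_k,g_k\rangle$. Hence
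$$\Psi\le\big(2(\tau+9\omega)+b\sqrt d\big)\sqrt{2k}\,\alpha=O(\alpha\sqrt{dkL}).$$
Since $\gamma=\Theta(\sqrt L)$ and $n=\Theta(d/L)$, comparison with (3) gives $\alpha=\Omega(\sqrt{dk}/L)$. □

PROOF OF THEOREM 4.1. Add a null item with $q=0$ to the workload of Lemma 4.5. Let $\ell:=\lfloor1/\epsilon\rfloor$. Form $k$ groups of $\lfloor K/k\rfloor$ consecutive batches. Each group has at least $T/(2k)\ge\ell n$ positions.

Given $k$ batches of $n$ items, write each batch into its group, repeating every item $\ell$ times and padding with nulls. Run the given mechanism, discard its weight on the null item, and divide the other weights by $\ell$. The result is weakly consistent, and its pointwise error is at most $1/\ell$ times that of the given mechanism. By group privacy it is $(\ell\epsilon,\ell e^{\ell\epsilon}\delta)$-private, and hence $(1,3d^{-3})$-private. Lemma 4.5 now applies. □

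COROLLARY 4.6 (COUNTING QUERIES). *Under the assumptions of Theorem 4.1, some $d$ queries with values in $\{0,1\}$ require pointwise error $\Omega(\sqrt{d\min\{K,d\}}/(\epsilon\log^{2.5}d))$.*

PROOF. Apply the theorem with $\Theta(d/\log d)$ queries, and keep the first query. Replace every other query $q_l$ by the $J+2$ binary digits of $1+q_l$, setting all digits to zero on the null item. Each old query is a linear combination of the new ones, with coefficients of total absolute value at most 5. □

## 5. THE RESERVE MECHANISM

We now remove the polynomial dependence on $K$. It suffices to treat $K=T$. By rounding up, we assume that $T$ is a power of 2.

### 5.1. Intuition

Let $D:=d+1$, $x(u):=(1,q(u))$ and $x_t:=x(\sigma(t))$. Let $\mathcal C$ be the cone of nonnegative combinations of the vectors $x(u)$. We want estimates of $x_1+\dots+x_t$ whose increments lie in $\mathcal C$.

*The p-sum view.* The Binary Mechanism releases a noisy partial sum, or p-sum, for each node of the dyadic interval tree. Its increments lie in $\mathcal C$ if each node's value, minus the values of its children, lies in $\mathcal C$.

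To arrange this, each node withholds a fraction of its items, which we call its *reserve*. Children withhold more than their parents. The noise is shaped so that it amounts to a small reweighting of the reserve.

*Goal.* We need two properties.

— *The reserve is small.* Each node maintains an ellipsoid. An item is withheld when it sticks out of the ellipsoid of that node or of an ancestor, and that ellipsoid then grows slightly. A volume argument bounds the amount withheld.

— *The reserve is stable.* One item can influence all later decisions. We therefore update all the ellipsoids by a gradient step on one convex function, so that this influence dissipates.

### 5.2. The Mechanism

The tree has depths $1,\dots,H$, where $H:=\log_2T+1$. For a sufficiently small constant $c_0>0$, set
$$\kappa:=\Big\lceil\log_2\frac{TD}{c_0\epsilon\delta}\Big\rceil,\qquad\lambda:=\frac{c_0^2\epsilon}{\kappa^7},\qquad\nu:=\frac{\kappa^4}{c_0\epsilon},\qquad\rho:=\Big(\frac\lambda T\Big)^2 .$$
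Then $H\le\kappa$ and $\ln(D/\rho)=O(\kappa)$. Until the final error bound, constants in $O(\cdot)$ do not depend on $c_0$.

For $\beta\in\mathbb R^H$ and $h\in[H]$, define
$$\mu_h:=\frac1\kappa\ln\Big(1+\sum_{j\le h}e^{\kappa\beta_j}\Big),\qquad F(\beta):=\frac12\sum_h(1+\mu_h)^2,$$
$$s_h:=1-e^{-\kappa\mu_h}+2^{-\kappa},\qquad p_h:=e^{-\mu_h/2}\Big(1-\frac{h\,s_h}{4H}\Big).$$
Both $\mu_h\ge0$ and $s_h\in(0,2]$ increase with $h$. The number $1-p_h$ is the fraction withheld at depth $h$.

> **Algorithm 1: Reserve Mechanism**
>
> **Input:** A workload, parameters $T,\epsilon,\delta$, and a stream $\sigma$.
>
> **Output:** One item at each time step.
>
> **Initialization:** For every node $B$, set $S_B\leftarrow\rho I$, $\Gamma_B\leftarrow\rho I$ and $P_B\leftarrow0$. Set $W\leftarrow0$, and fix an item $u_0$.
>
> **For** $t\leftarrow1$ to $T$, with $B_1\supset\dots\supset B_H$ the nodes containing $t$:
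>
> 1. Set $\beta_h\leftarrow\ln(x_t^\top S_{B_h}^{-1}x_t)$ for each $h$, and $a\leftarrow\lambda\nabla F(\beta)$.
> 2. For each $h$, add $(e^{a_h}-1)e^{-\beta_h}x_tx_t^\top$ to $S_{B_h}$, add $\lambda s_he^{-\mu_h}x_tx_t^\top$ to $\Gamma_{B_h}$, and add $p_hx_t$ to $P_{B_h}$.
> 3. For each node $B$ ending at $t$, independently draw $\hat P_B\sim N(P_B,\nu^2\Gamma_B)$.
> 4. Let $Y_t$ be the sum of $\hat P_B$ over the maximal nodes contained in $[1,t]$, with $Y_0=0$. Let $I_t$ be a point of $\mathcal C$ nearest to $Y_t-Y_{t-1}$ in $\ell_\infty$. Add $I_t$ to $W$.
> 5. If the first coordinate of $W$ is below $D$, output $u_0$. Otherwise, output an item $u$ with $W-x(u)\in\mathcal C$, and subtract $x(u)$ from $W$.

The item in Step 5 exists. By Carathéodory's theorem, $W$ is a nonnegative combination of at most $D$ vectors $x(u)$. Its coefficients sum to its first coordinate, so one of them is at least 1. Steps 4 and 5 use only the noisy p-sums and linear programming over the universe.

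From now on, $P_B$ and $\Gamma_B$ denote final values. For $t\in B$, we write $\mu_{B,t}$, $s_{B,t}$ and $p_{B,t}$ for the values used by $B$ at time $t$, and put $z_{B,t}:=e^{-\mu_{B,t}/2}x_t$. Thus
$$\Gamma_B=\rho I+\lambda\sum_{t\in B}s_{B,t}\,z_{B,t}z_{B,t}^\top. \tag{4}$$

*Weighted runs.* For the privacy analysis, we allow one time $t_0$ to have a weight $\theta\in[0,1]$. At that time, $a$ and the additions to $\Gamma$ and $P$ are multiplied by $\theta$. At $\theta=0$, the item at $t_0$ has no effect.

*The potential.* Let $\pi_h:=\nabla\mu_h$. Its entries are $\pi_{hj}=e^{\kappa(\beta_j-\mu_h)}$ for $j\le h$, and zero otherwise. They sum to $s_h-2^{-\kappa}\le1$. Direct differentiation gives
$$\nabla F=\sum_h(1+\mu_h)\pi_h,\qquad\nabla^2F=\sum_h\Big[\pi_h\pi_h^\top+\kappa(1+\mu_h)\big(\operatorname{diag}\pi_h-\pi_h\pi_h^\top\big)\Big].$$
Each $\operatorname{diag}\pi_h-\pi_h\pi_h^\top$ is positive semidefinite. Since $S_B\succeq\rho I$, we have $\mu_h=O(\kappa)$ throughout a run. Hence
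$$\|\nabla F\|_1=O(\kappa^2),\qquad\sum_h\operatorname{diag}\pi_h\preceq\nabla^2F\preceq O(\kappa^3)I. \tag{5}$$
For small $c_0$, it follows that $0\le a_h\le1$ and $\lambda\nabla^2F\preceq I$.

LEMMA 5.1 (THE NOISE COVERS THE ITEMS). *In every weighted run, $z_{B,t}^\top\Gamma_B^{-1}z_{B,t}=O(\kappa^2)$ for all $t\in B$.*

PROOF. Let $B$ have depth $h$. As $\pi_{ih}\le\pi_{hh}$ for $i\ge h$, we have $a_h=O(\kappa^2)\lambda\pi_{hh}$. Moreover,
$$\pi_{hh}e^{-\beta_h}=\pi_{hh}^{1-1/\kappa}e^{-\mu_h}\le2(\pi_{hh}+2^{-\kappa})e^{-\mu_h}\le2s_he^{-\mu_h}.$$
The first inequality follows by comparing $\pi_{hh}$ with $2^{-\kappa}$.

Since $e^{a_h}-1\le2a_h$, every addition to $S_B$ is at most $O(\kappa^2)$ times the corresponding addition to $\Gamma_B$. At time $t_0$, both bounds carry the factor $\theta$. So $S_B\preceq O(\kappa^2)\Gamma_B$ at all times. Applying this just before the update at time $t$ gives $x_t^\top\Gamma_B^{-1}x_t=O(\kappa^2)e^{\beta_h}$. The claim follows because $\beta_h\le\mu_h$. □

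LEMMA 5.2 (THE RESERVE IS SMALL). *In an unweighted run, every node $B$ satisfies $\sum_{t\in B}s_{B,t}=O(D\kappa^2/\lambda)$. Moreover, $1-p_{B,t}\le2s_{B,t}$.*

PROOF. An update multiplies $\det S_{B_j}$ by exactly $e^{a_j}$. This matrix starts at $\rho I$. By the previous proof and (4), it stays below $O(\kappa^2TD)I$. Hence the sum of $a_j$ over the lifetime of a node at depth $j$ is $O(D\kappa)$.

If $B$ has depth $h$, then
$$s_h=2^{-\kappa}+\sum_{j\le h}\pi_{hj}\le\frac1T+\frac1\lambda\sum_{j\le h}a_j .$$
Summing over $t\in B$ involves only $B$ and its ancestors, which proves the first claim. For the second, $1-p_h\le(1-e^{-\mu_h/2})+s_h/4\le2s_h$. □

### 5.3. Differential Privacy

We first bound the total influence of one item on all later decisions.

LEMMA 5.3 (STABILITY). *In a weighted run, let $Q_B:=\sum_{t\in B}\dot\mu_{B,t}^2/s_{B,t}$. For every $\theta$, we have $\sum_BQ_B=O(\lambda\kappa^4)$.*

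PROOF. We track the energy $\mathcal E:=\sum_B\operatorname{tr}\big((S_B^{-1}\dot S_B)^2\big)\ge0$, where the sum is over all nodes.

Consider one update $S'=S+(e^a-1)e^{-\beta}xx^\top$. Each term of the energy is invariant under a fixed linear change of coordinates. We may therefore assume that, at the current value of $\theta$, we have $S=I$ and $x=e^{\beta/2}v$ for a unit vector $v$. Then $\dot\beta=-v^\top\dot Sv$, and
$$S'=I+(e^a-1)vv^\top,\qquad\dot S'=\dot S+\big(e^a\dot a-(e^a-1)\dot\beta\big)vv^\top .$$
Compare $S'^{-1/2}\dot S'S'^{-1/2}$ with $\dot S$ in an orthonormal basis that begins with $v$. The first diagonal entry changes from $-\dot\beta$ to $\dot a-\dot\beta$. The other entries of the first row and column are multiplied by $e^{-a/2}\le1$. The remaining entries are unchanged.

Summing over the $H$ updated nodes, one time step increases $\mathcal E$ by at most
$$\|\dot\beta-\dot a\|^2-\|\dot\beta\|^2 .$$
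Before $t_0$, all derivatives vanish. At $t_0$, we have $\dot\beta=0$ and $\dot a=\lambda\nabla F$, so the energy becomes $O(\lambda^2\kappa^4)$.

After $t_0$, we have $\dot a=\lambda\nabla^2F\,\dot\beta$. Since $0\preceq\lambda\nabla^2F\preceq I$, each step lowers the energy by at least
$$\lambda\,\dot\beta^\top\nabla^2F\,\dot\beta\ \ge\ \lambda\sum_h\sum_j\pi_{hj}\dot\beta_j^2\ \ge\ \lambda\sum_h\frac{\dot\mu_h^2}{s_h}.$$
Here we used (5), and then Cauchy–Schwarz on $\dot\mu_h=\sum_j\pi_{hj}\dot\beta_j$. The energy never becomes negative, so summing over time proves the lemma. □

THEOREM 5.4 (DIFFERENTIAL PRIVACY). *The Reserve Mechanism is $(\epsilon,\delta)$-differentially private.*

PROOF. In a weighted run, the noisy p-sums form one Gaussian vector, with means $P_B$ and covariance blocks $\nu^2\Gamma_B$. We bound the quantity $\eta$ of Lemma 2.4.

Fix $B$, drop it from the subscripts, and let $\tilde z_t:=\Gamma^{-1/2}z_t$. Lemma 5.1 and (4) give
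$$\|\tilde z_t\|^2=O(\kappa^2),\qquad\lambda\sum_{t>t_0}s_t\tilde z_t\tilde z_t^\top\preceq I. \tag{6}$$
As $|\dot s_t|\le\kappa|\dot\mu_t|$, we can write
$$\Gamma^{-1/2}\dot P=\sum_{t\ge t_0}f_t\tilde z_t,\qquad\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}=\lambda\sum_{t\ge t_0}g_t\tilde z_t\tilde z_t^\top .$$
The sums range over times in $B$. The coefficients satisfy $|f_{t_0}|,|g_{t_0}|\le2$, and $|f_t|,|g_t|\le2\kappa|\dot\mu_t|$ for $t>t_0$.

The terms with $t=t_0$ occur in $H$ nodes. Their squared norms are $O(\kappa^2)$ and $O(\lambda^2\kappa^4)$, respectively.

For the other terms, take any unit vector $v$ and any symmetric matrix $E$ with $\|E\|_F=1$. Cauchy–Schwarz and (6) give
$$\Big(\sum_{t>t_0}f_t\langle v,\tilde z_t\rangle\Big)^2\le4\kappa^2Q_B\sum_{t>t_0}s_t\langle v,\tilde z_t\rangle^2\le\frac{4\kappa^2Q_B}\lambda,$$
$$\Big(\lambda\sum_{t>t_0}g_t\,\tilde z_t^\top E\tilde z_t\Big)^2\le4\lambda^2\kappa^2Q_B\sum_{t>t_0}s_t\|\tilde z_t\|^2\,\tilde z_t^\top E^2\tilde z_t=O(\lambda\kappa^4Q_B).$$
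Summing over nodes and using Lemma 5.3, we may take
$$\eta^2=O(\kappa^6/\nu^2+\lambda^2\kappa^8)=O(c_0^2\epsilon^2/\kappa^2).$$

Now let $\sigma$ and $\sigma'$ differ only at $t_0$. Their weighted runs coincide at $\theta=0$. Apply Lemma 2.4, with $\delta/2$, to both runs. For small $c_0$, the probabilities $f$ and $f'$ of any event under the two streams satisfy $f+\delta/2\le e^\epsilon(f'+\delta/2)$. As $\epsilon\le1$, this implies $f\le e^\epsilon f'+\delta$. The output is a function of the noisy p-sums, so it is private too. □

### 5.4. Utility

THEOREM 5.5 (UTILITY). *For every workload, the Reserve Mechanism is consistent and has error*
$$O\Big(\frac d\epsilon\log^{10}\frac{2Td}{\epsilon\delta}\Big).$$

PROOF. Consistency holds by construction. We bound the error in three steps.

*The noise reweights the reserve.* Let $Z_B:=\hat P_B-P_B$. Expanding $Z_B=\Gamma_B\Gamma_B^{-1}Z_B$ by (4) gives $Z_B=\xi_B+\sum_{t\in B}\zeta_{B,t}x_t$, where
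$$\xi_B:=\rho\,\Gamma_B^{-1}Z_B,\qquad\zeta_{B,t}:=\lambda s_{B,t}e^{-\mu_{B,t}/2}\langle z_{B,t},\Gamma_B^{-1}Z_B\rangle .$$
Each coordinate of $\xi_B$ has variance at most $\rho\nu^2$. By Lemma 5.1, each inner product has variance $O(\nu^2\kappa^2)$. With probability at least $1-1/T$, all these Gaussians lie within $O(\sqrt\kappa)$ standard deviations of zero. Since $\lambda\nu=c_0/\kappa^3$, we then have
$$\|\xi_B\|_\infty\le\frac1T,\qquad|\zeta_{B,t}|\le\frac{s_{B,t}\,e^{-\mu_{B,t}/2}}{8H}. \tag{7}$$
The complementary event contributes at most 2 to the expected error, so we assume (7).

*The increments are almost in the cone.* The increment $Y_t-Y_{t-1}$ is the sum, over nodes $B$ ending at $t$, of $\hat P_B$ minus the noisy p-sums of the children of $B$.

Set the vectors $\xi$ aside. For an internal node at depth $h$, each of its items then has coefficient $p_h-p_{h+1}+\zeta_h-\zeta_{h+1}$ in this difference. Here the subscripts refer to the node and to the child containing the item. The monotonicity of $\mu_h$ and $s_h$, together with (7), gives
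$$p_h-p_{h+1}\ge e^{-\mu_h/2}\,\frac{(h+1)s_{h+1}-hs_h}{4H}\ge\frac{e^{-\mu_h/2}s_{h+1}}{4H}\ge|\zeta_h|+|\zeta_{h+1}| .$$
At a leaf, $p_H\ge e^{-\mu_H/2}/2\ge|\zeta_H|$. So all coefficients are nonnegative.

There are fewer than $2T$ nodes, and each $\xi_B$ occurs at most twice. Hence $\sum_t\|I_t-(Y_t-Y_{t-1})\|_\infty\le4$. Each $Y_t$ uses at most $H$ nodes, so Lemma 5.2 and (7) give
$$\Big\|\sum_{i\le t}(I_i-x_i)\Big\|_\infty\le\alpha\quad\text{for all }t,\qquad\text{where }\alpha=O(D\kappa^3/\lambda).$$

*Rounding costs little.* Let $n_t$ be the number of default outputs up to time $t$. After step $t$, the first coordinate of $W$ is within $\alpha$ of $n_t$. A default output occurs only when this coordinate is below $D$, so $n_t\le D+\alpha$. Since $W\in\mathcal C$, its $\ell_\infty$ norm equals its first coordinate, which is at most $D+2\alpha$. Finally,
$$\sum_{i\le t}\big(x(\hat\sigma(i))-x_i\big)=n_t\,x(u_0)-W+\sum_{i\le t}(I_i-x_i). \tag{8}$$
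This has $\ell_\infty$ norm $O(D+\alpha)=O(d\kappa^{10}/\epsilon)$. □

*Remark 5.6 (Rank).* The theorem also holds for any finite number of queries that span a space of dimension $d$. Choose $d$ queries and $d$ items that maximize the absolute determinant, and run the mechanism on those queries. By Cramer's rule, every other query is a combination of them with coefficients in $[-1,1]$. The proof expresses (8) as a signed combination of vectors $x(u)$ of total absolute weight $O(D+\alpha)$, plus a vector of $\ell_\infty$ norm at most $H+4$. Every query therefore has error $O(D+\alpha+dH)$.

Theorems 3.1, 4.1, 5.4 and 5.5 together determine the optimal error.

COROLLARY 5.7. *Let $d$ be sufficiently large, $\epsilon\le1$, $0<\delta\le\epsilon/d^3$ and $T\ge d\min\{K,d\}/\epsilon$. Over workloads of $d$ queries, the worst-case optimal error of an $(\epsilon,\delta)$-differentially private consistent mechanism is*
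$$\tilde\Theta\big(\sqrt{d\min\{K,d\}}/\epsilon\big).$$

## 6. CONCLUSION AND OPEN PROBLEMS

Consistency is nearly free for one counter. For $d$ worst-case statistics, under the assumptions of Corollary 5.7, it multiplies the error by about $\sqrt{\min\{K,d\}}$.

Our mechanism needs $\delta>0$. We do not know whether error $\tilde O(d/\epsilon)$ is achievable with pure differential privacy on every universe. We have also not determined the optimal error when $T<d\min\{K,d\}/\epsilon$, nor tried to reduce the power of the logarithm.

The hard workload is random. It remains open whether familiar workloads, such as two-way marginals, pay a polynomial price.
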